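# OPTIMALITY OF A COORDINATE RELAXATION ALGORITHM FOR SOLVING NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^n\to\mathbb R^n$ satisfy $\|F'(x)^Ty\|_\infty\ge\gamma\|y\|_2$, and let the components of $F'(x)^TF(x)$ be Lipschitz with constant $r$. Yin's coordinate relaxation algorithm reduces $\|F\|_2$ by a factor $\varepsilon$ in $O((r/\gamma^2)\log(1/\varepsilon))$ steps. We prove that this worst-case bound is optimal among all deterministic methods, up to an absolute factor, when $n\ge500$, $\varepsilon\le1/16$ and $r/\gamma^2$ exceeds an absolute multiple of $n$. The lower bound holds even if $F$ is a smooth diffeomorphism and the method uses its derivatives of all orders.

**Key Words and Phrases:** Nonlinear equation, relaxation method, rate of convergence, lower bound.

**2020 Mathematics Subject Classification:** 65H10, 65Y20, 90C60.

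## 1. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. A coordinate relaxation method for the system

$$F(x)=0 \tag{1.1}$$

changes one unknown at a time:

$$x^{k+1}=x^k-\omega_kt_{i_k}e^{i_k},\qquad k=0,1,\dots \tag{1.2}$$

Write $\|\cdot\|$ for the Euclidean norm, and suppose that for all $x,y$,

$$\max_j|F(x)^TF'(x)e^j-F(y)^TF'(y)e^j|\le r\|x-y\|, \tag{1.3}$$

$$\max_j|y^TF'(x)e^j|\ge\gamma\|y\|,\qquad\gamma>0. \tag{1.4}$$

Yin [11] proved a semi-local convergence theorem for (1.2) under these conditions and a bound $\nu$ on the columns of $F'$, with $i_k$ maximizing $|F(x^k)^TF'(x^k)e^j|$. (We state the conditions in the form used in the proof in [11]; the theorem there contains some misprints.) For $\omega_k=1$ and $t_{i_k}=F(x^k)^TF'(x^k)e^{i_k}/r$, each step lowers $\|F\|^2$ by at least $rt_{i_k}^2$. Hence

$$\|F(x^k)\|\le q^k\|F(x^0)\|,\qquad q=\sqrt{1-\gamma^2/r}. \tag{1.5}$$

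This is also the rate of greedy coordinate descent under a Polyak–Łojasiewicz inequality [5]. The algorithm uses only the vector $F'(x)^TF(x)$, so one might expect a method that uses the whole Jacobian to do much better.

Several related lower bounds are known. Yue, Fang and Lin [13] proved the optimality of the gradient method for Polyak–Łojasiewicz functions, where the method sees only a scalar function and its gradient. Yudin and Gasnikov [12] proved sharp bounds for methods of Gauss–Newton type when $F'$ is Lipschitz; their nondegenerate example is one equation in many unknowns. Jang and Ryu [4] showed that higher derivatives do not accelerate the computation of fixed points.

These arguments spend a new direction on each evaluation, so they yield at most $n$ evaluations. They cannot settle whether (1.5) is optimal, because always

$$r/\gamma^2\ge n. \tag{1.6}$$

Indeed, let $A$ be the Jacobian at a zero. By (1.3) its columns have norm at most $\sqrt r$, so the rows of $A^{-1}$ have norm at least $1/\sqrt r$. Some signed sum $y$ of these rows has $\|y\|^2\ge n/r$, while $|y^TAe^j|=1$ for all $j$.

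In fixed dimension, lower bounds have been obtained by hiding a path. Hirsch, Papadimitriou and Vavasis [2] did this for Brouwer fixed points. Vavasis [10], Bubeck and Mikulincer [1], and Hollender and Zampetakis [3] did it for stationary points of scalar functions. Those examples need not have an everywhere nonsingular Jacobian.

In this paper we prove that (1.5) is optimal among deterministic methods, up to an absolute factor in the exponent, for $n\ge500$ and in the range (1.6) up to an absolute factor. We use the hidden path of the works just cited, a resisting oracle in the sense of [7], and a two-shear device that goes back to Klee [6]. Two further ingredients are needed. First, we surround the path by nested wells with flat floors, arranged so that the losses over all scales are summable. Second, we realize the resulting function as $\|F\|$ for a diffeomorphism $F$ whose values and derivatives at the iterates can be announced before the path is complete.

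## 2. OPTIMALITY OF THE ALGORITHM

By a *method* we mean a deterministic rule that chooses $x^{k+1}\in\mathbb R^n$ from the values and the derivatives of all orders of $F$ at $x^0,\dots,x^k$. It may know $n,r,\gamma$. Every point at which $F$ is evaluated counts as an iterate.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let $n\ge500$, $\gamma>0$ and $r\ge C_0n\gamma^2$. For every method, every $x^0$ and every integer $K$ there is a $C^\infty$ diffeomorphism $F$ of $\mathbb R^n$, with zero $x^*\ne x^0$, such that:*

(i) *$F$ satisfies (1.3) and (1.4), and $F'$ is bounded;*

(ii) $\|F(x^k)\|\ge\frac18\exp(-C_0k\gamma^2/r)\,\|F(x^0)\|$ *for $0\le k\le K$;*

(iii) $\|x^k-x^*\|\ge\frac1{8\sqrt r}\exp(-C_0k\gamma^2/r)\,\|F(x^0)\|$ *for $0\le k\le K$.*

*Proof.* Until the last step we work in $\mathbb R^{500}$ and write $x=(\tau,z)\in\mathbb R\times\mathbb R^{499}$. The letters $c,C$ denote positive absolute constants, and $R$ is a sufficiently large parameter. Fix a smooth nonincreasing function $\psi$ with $\psi=1$ on $(-\infty,1]$, $\psi=0$ on $[2,\infty)$ and $|\psi'|\le2$. Put

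$$Lx=(\tau,\sqrt R\,z),\qquad d_j=4^{-j}R^{-1/24},\qquad m=\lfloor\tfrac1{24}\log_4R\rfloor,\qquad d=d_m\ge R^{-1/12}.$$

Steps 1–6 prove the following claim.

*There are an integer $M\in[cR,R]$ and a rule for answering $N=mM$ queries $x_1,\dots,x_N$, one at a time, such that all the answers are correct for a smooth diffeomorphism $F$ with these properties:*

(a) $\|F'(x)^{-1}\|\le C$ *and* $\|\nabla^2\|F\|^2\|\le CR$ *everywhere;*

(b) *$F=L$ outside a compact subset of $\{\|Lx\|<R\}$, and $F(x)=L(x-x^*)$ on an ellipsoid $E=\{\|L(x-x^*)\|\le1/R\}$;*

(c) *$\|F(-4d_1,0)\|=4d_1$, and $\|F(x_i)\|\ge d_j/2$ whenever $i\le jM$ and $j\le m$.*

Steps 1–3 construct the function $\rho=\|F\|$, and Steps 4–6 construct $F$.

**Step 1. Blocks and the path.** We define a tree of intervals of the $\tau$-axis, called *blocks*. Each block $J$ has a unit $\lambda_J$, a size $s_J$, two lengths $v_J,w_J$, and some subintervals called its *gaps*.

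The root is $[-3,200]$, with $\lambda=1/R$, $s=R$, $v=R^{-1/2}$ and $w=R^{-3/10}$. The letter $w$ without an index always has this value. The children of the root are $[-2d_j,-d_j]$, with unit $d_j/R$, for $1\le j\le m$. Its gaps are $[-4d_j,-2d_j]$ for $1\le j\le m+1$.

For every other block $J=[\tau_J,\tau_J']$ put

$$s_J=|J|/\lambda_J,\qquad v_J=\lambda_Js_J^{1/2},\qquad w_J=\lambda_Js_J^{2/3}.$$

Let $s_*$ be a large absolute constant. If $s_J\le s_*$, then $J$ is a *leaf* and consists of a single gap. Otherwise cut $J$ into $\lfloor s_J^{1/10}\rfloor$ equal children with unit $\lambda_J$, alternating with gaps of length $\lambda_Js_J^{4/5}$, with a gap at each end. These children have size between $\frac12s_J^{9/10}$ and $2s_J^{9/10}$.

For every block $I$, including the root, every child $J$ and every gap $\Gamma$ of $I$, we then have

$$\max\Big\{\frac{v_J}{v_I},\ \frac{v_I}{w_J},\ \frac{w_J}{w_I},\ \frac{v_I}{w_I},\ \frac{w_I}{|\Gamma|}\Big\}\le Cs_I^{-1/24}, \tag{2.1}$$

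where $C$ does not depend on $s_*$. Thus $s_*$ can be chosen to make these ratios as small as needed below.

A subdivision loses at most the fraction $2s_J^{-1/10}$ of the length, and these fractions sum to less than $1/2$ along a branch. So every child of the root contains the same number $M$ of leaves, with $R/(2s_*)\le M\le R$. Number the $N$ leaves from left to right, and let $T_i$ be the left end of leaf $i$.

Next define a smooth path $p:\mathbb R\to\mathbb R^{499}$ from left to right, starting with $p=0$ for $\tau\le-4d_1$. Let $p_I$ be its value at the left end of $I$. For each gap $\Gamma=[\tau_\Gamma,\tau_\Gamma+|\Gamma|]$ of $I$ choose a *target* $b_\Gamma$ with $\|b_\Gamma-p_I\|\le w_I$, and on $\Gamma$ put

$$p(\tau)=b_\Gamma+\psi\big(3(\tau-\tau_\Gamma)/|\Gamma|\big)\,\big(p(\tau_\Gamma)-b_\Gamma\big).$$

The gaps of all the blocks tile $[-4d_1,-d/2]$. Let $p$ keep its final value $z^*$ on $[-d/2,200]$, return to $0$ on $[200,300]$ by the same formula, and stay there.

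Induction from the leaves gives $\|p-p_I\|\le2w_I$ on $I$. On a gap $\Gamma$ of $I$ we have $\|p'\|\le Cw_I/|\Gamma|\le1/100$ and $\|p''\|\le Cw_I/|\Gamma|^2$. The targets will be chosen in Step 3.

**Step 2. The function $\rho$.** Put $u=\|z-p(\tau)\|$. For a block $J$ other than the root let $J^+=[\tau_J-20w_J,\tau_J'+20w_J]$. By (2.1), the intervals $J^+$ of siblings are disjoint and lie in their parent, and $p$ is constant on each component of $J^+\setminus J$.

Fix a smooth $Q$ with $Q=0$ on $(-\infty,0]$, $0\le Q''\le2$, and $Q''=2$ on $[1,\infty)$. Then $Q_J(t)=\lambda_J^2Q(t/\lambda_J)$ satisfies

$$(t-\lambda_J)_+^2\le Q_J(t)\le t_+^2,\qquad 2(t-\lambda_J)_+\le Q_J'(t)\le2t_+. \tag{2.2}$$

For $\tau\in J^+$ define the *well* of $J$ by

$$B_J=f_J(\tau)+8Q_J\big(\|z-p_J\|-W_J(\tau)\big)+8Q_J(\tau-\tau_J'),$$

$$f_J(\tau)=v_J^2+24\lambda_J(\tau-\tau_J+20w_J),\qquad W_J(\tau)=4w_J\,\psi\Big(\frac{\tau_J-\tau}{10w_J}\Big).$$

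The well of the root is $B=f=(1+24(\tau+3))/R$ for $\tau\in[-3,200]$. In all cases $v_J^2\le f_J\le5000v_J^2$.

The *floor* of $J$ is the set $\{\tau\in J,\ \|z-p_J\|\le4w_J\}$. For the root it is the whole slab $-3\le\tau\le200$. The floor of a child lies in that of its parent, and $B_J=f_J$ on the floor of $J$. For $J$ other than the root, (2.2) gives

$$B_J>3u^2\quad\text{if }\|z-p_J\|\ge17w_J\text{ or }\tau\text{ is an endpoint of }J^+. \tag{2.3}$$

At the left endpoint this uses $W_J=0$ and $p=p_J$.

We now take a smooth minimum. Fix a smooth $\phi$ with $\phi(1)=1$, $\phi'<0$ on $(0,2)$, and $\phi=0$ on $[2,\infty)$. For positive numbers $\beta_l$, let $h$ be the solution of $\sum_l\phi(\beta_l/h)=1$. It is smooth and homogeneous of degree one, and $\frac12\min\beta_l<h\le\min\beta_l$. Call $\beta_l$ *active* if $\beta_l<2h$. Inactive entries do not affect $h$, and implicit differentiation gives

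$$\partial h/\partial\beta_l\ge0,\qquad\tfrac12\le\sum_l\partial h/\partial\beta_l\le1. \tag{2.4}$$

With at most three entries, the second derivatives of $h$ are at most $C/h$, by homogeneity and compactness.

On the slab, let $h(x)$ be this smooth minimum of $u^2$ and all wells defined at $x$. Near $u=0$ it equals $u^2$, and we extend it by this formula. By (2.3), $h$ is smooth.

Let $I=I(x)$ be the smallest block whose floor contains $x$. The wells of its ancestors exceed $3B_I$, by (2.1). If $B_J\le3u^2$ for a block $J$ other than the root, then (2.3) puts $x$ on the floor of the parent of $J$. Hence only three entries can be active: $u^2$, $B_I$ and the well of one child of $I$. Moreover,

$$\text{if }\tau\text{ lies in a child }J\text{ of }I(x),\text{ then }u\ge2w_J,\text{ so }u^2>3B_{I(x)}. \tag{2.5}$$

So where $u^2$ is active we have $u\le Cv_I$ and $u\|p''\|\le C$. Together with (2.2) and (2.3), this shows that every active entry $\beta$ satisfies $\|\nabla\beta\|^2\le C\beta$ and $\|\nabla^2\beta\|\le C$. Consequently $\|\nabla h\|^2\le Ch$ and $\|\nabla^2h\|\le C$. Note also that $h$ equals the well of the root when $\|z\|\ge4w$.

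Fix a smooth $\kappa:\mathbb R\to[0,2]$ with $\kappa=0$ on $[-1,400]$ and $\kappa=2$ outside $(-2,500)$. Put $\chi(\tau)=\psi(-1-\tau)\psi(\tau/100)$ and

$$P=R\,\chi(\tau)\,\psi\Big(\frac{\|z\|}{8w}\Big)h,\qquad Z=R\|z\|^2\Big[1-\psi\Big(\frac{\|z\|^2}{16w^2}+\kappa(\tau)\Big)\Big],$$

$$\rho^2=\tau^2+P+Z.$$

Then $\rho^2$ is smooth, $\rho=|\tau|$ on the path, and

$$\|\nabla^2\rho^2\|\le CR. \tag{2.6}$$

**Step 3. Hiding the path.** On receiving $x_i=(\tau_i,z_i)$, we choose the targets of all remaining gaps to the left of $T_i$. After the last query we choose the rest. We arrange that, for every $l$:

- **(A)** $\|z_l-p_J\|>17w_J$ for every block $J$, other than the root, whose first leaf has number at least $l$.
- **(B)** $\|z_l-p(\tau_l)\|>200v_I$ if $\tau_l>T_l$ and $\tau_l$ lies in a gap of $I$. The same holds, with $I$ the root, if $-d/2\le\tau_l\le200$.

Suppose $x_i$ arrives and $i\ge2$. Let $I_0\subset\dots\subset I_j$ be the chain of blocks from leaf $i-1$ to the smallest block that also contains leaf $i$. The new gaps are, in order, the last gaps of $I_0,\dots,I_{j-1}$, one gap of $I_j$, and the first gaps of the blocks now being entered, other than leaf $i$. On the gaps of this last kind we keep $p$ constant. We draw the other targets independently and uniformly from their balls.

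Consider the new gap of $I_a$. If $I_a$ is not the root and $l$ is at most the number of its first leaf, then (A) for $I_a$ already implies the new conditions on $x_l$ attached to this gap. This disposes of $a=0$. For $a\ge1$, at most $s_{I_a}^2$ values of $l$ remain.

A point $p(\tau_l)$ of this gap is a convex combination of the new targets of $I_{a-1}$ and $I_a$, and one of the two weights is at least $1/2$. Hence (B) fails with probability at most $(400v_{I_a}/w_{I_{a-1}})^{499}$. Similarly, (A) fails for the new child $J$ of $I_j$ with probability at most $(17w_J/w_{I_j})^{499}$. Condition (A) for $J$ implies (A) and (B) for the other blocks and gaps being entered.

By (2.1), the total probability of failure is at most $C\sum_as_{I_a}^{2-499/24}$. This is less than $1$ for large $s_*$, so a good choice exists. For $i=1$ only (A) is involved. The final choice is made in the same way, along the chain from leaf $N$ to the root, and the same estimate covers the condition on $z^*$.

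Now the germ of $\rho$ at $x_i$ does not depend on the later choices. This is clear outside the slab. It also holds if $\tau_i\le T_i$, since then the path near $\tau_i$ and all wells defined there are already fixed. Let $T_i<\tau_i\le200$. By (A) and (2.3), every well not yet fixed exceeds $3u^2$ at $x_i$, and the well of $I(x_i)$ is already fixed. By (2.5) or (B), $u^2>3B_{I(x_i)}$. So near $x_i$ only wells already fixed can be active.

Finally, let $i\le jM$. If $|\tau_i|\ge d_j/2$, then $\rho(x_i)\ge d_j/2$. Otherwise $\tau_i>T_i$, and the only fixed well defined at $x_i$ is that of the root, so $P+Z\ge1$. Thus $\rho$ satisfies (c).

**Step 4. A diffeomorphism with norm $\rho$.** On a floor, $\rho$ need not grow with $u$, but it grows with $\tau$. We therefore tilt the rays that leave the path. Introduce coordinates $(\sigma,\zeta)$, with $\zeta=u\theta$ and $\|\theta\|=1$, by

$$\tau=\sigma+g(\sigma,u),\qquad z=\zeta+\psi\Big(\frac u{40w}\Big)p(\tau),$$

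$$g=\eta\,\chi_1\cdot\big(\sqrt{u^2+\ell^2}-\ell\big),\qquad\ell=\sqrt{\sigma^2+d^2}\,/R,$$

$$\chi_1=\psi\Big(\frac u{40w}\Big)\,\psi\Big(\frac{|\sigma|}{600}\Big)\Big[1-\psi\big(R\sqrt{\sigma^2+u^2}\big)\Big].$$

Here $\eta>0$ is a small absolute constant. The new $u$ agrees with the old one for $u\le40w$, and this region contains the support of $P$.

Put $\mu=\min(1,u/\ell)$. Since $u\|\nabla\chi_1\|\le C$, we have

$$0\le g\le\eta u,\qquad\|\nabla g\|\le C\eta\mu,\qquad|\tau|\mu\le2Ru, \tag{2.7}$$

and $g_u\ge\eta\mu/2$ where $\chi_1=1$. The derivative of the change of coordinates is within $1/2$ of the identity. So it is a diffeomorphism, and gradients in the two systems are comparable. Below, $\partial_u$ is taken with $\sigma$ and $\theta$ fixed.

We first note that

$$\rho\ge R^{1/5}u. \tag{2.8}$$

For $\|z\|\ge6w$ this follows from $Z=R\|z\|^2$. Otherwise $u\le8w$, and either $\rho\ge|\tau|\ge d/2$ or $\rho^2\ge Rh\ge\frac12\min(Ru^2,1)$.

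Put $V=\rho^2-\sigma^2$. The main estimate is

$$\partial_uV\ge c\big(\|\nabla V\|+\min(\rho,Ru)\big). \tag{2.9}$$

By (2.7) and (2.8), $\|\nabla(\tau^2-\sigma^2)\|\le C\eta\min(\rho,Ru)$. So it suffices to prove (2.9) with $\|\nabla P\|+\|\nabla Z\|$ in place of $\|\nabla V\|$.

We begin by showing that on the slab, for $u\le40w$,

$$R\,\partial_uh\ge c\Big(R\|\nabla h\|+\min\big(|\tau|+\sqrt{Rh},Ru\big)\Big),\qquad R\,\partial_uh\ge-4\tau g_u. \tag{2.10}$$

For the entry $u^2$, (2.7) gives $R\,\partial_uu^2=2Ru\ge8|\tau g_u|$.

If a well $B_J$ is active, then $u>v_J/\sqrt2$, $\ell\le202\lambda_J$ and $\chi_1=1$. Hence $\mu=1$ and $g_u\ge\eta/2$. Where $\|z-p_J\|>W_J$ we have $\|z-p_J\|\ge2\|p-p_J\|$. So the angle between $z-p_J$ and $\theta$ is at most $\pi/6$, and $\partial_u(\|z-p_J\|-W_J)\ge1/2$.

Thus each of the three terms of $B_J$ has $u$-derivative at least $c$ times the norm of its gradient. Since $-\tau\le3R\lambda_J$, we also get

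$$R\,\partial_uB_J\ge24R\lambda_Jg_u\ge-8\tau g_u.$$

Furthermore $|\tau|+\sqrt{Rf_J}\le CR\lambda_J$, and $\sqrt{Q_J}\le\lambda_J+Q_J'$ by (2.2). Therefore $R\,\partial_uB_J\ge c(|\tau|+\sqrt{RB_J})$. Summing over the active entries with the weights (2.4) proves (2.10).

*Case 1: $\|z\|\ge6w$ or $\tau\notin[-2,500]$.* Here $Z=R\|z\|^2$ and $\partial_u\|z\|\ge1/2$. So $\partial_uZ\ge\frac34Ru$ and $\|\nabla Z\|\le CRu$. The derivatives of the two cut-off factors in $P$ contribute $o(Ru)$ as $R\to\infty$, because $Rh\le C\min(1,Ru^2)$, $w\to0$ and $Rw^2\to\infty$. The term $\tau^2-\sigma^2$ contributes at most $C\eta Ru$. Now (2.10) gives (2.9).

*Case 2: $\|z\|<6w$ and $-2\le\tau\le500$.* Here $\partial_uV=Y+\partial_uZ$, where

$$Y=\chi R\,\partial_uh+(2\tau+\chi'Rh)\,g_u.$$

For $\tau\le100$ we have $\chi=1$, and $Y\ge\frac12R\,\partial_uh$ by (2.10). For $\tau\ge100$ we have $|\chi'|Rh\le\min(98,Ru^2)$, so the second term of $Y$ is at least $100g_u\ge c\min(1,Ru)$. In both ranges,

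$$Y\ge c\Big(\|\nabla P\|+\min\big(|\tau|+\sqrt P,Ru\big)\Big). \tag{2.11}$$

If $-1\le\tau\le400$ and $\|z\|\le4w$, then $Z$ and $\nabla Z$ vanish and we are done. Otherwise $|\tau|+\sqrt P\ge1$ and $\partial_u\|z\|\ge1/2$. Let $Z_0$ and $Z_1$ be the partial derivatives of $Z$ with respect to $\tau$ and $\|z\|$. Then

$$Z_1=\frac{2Z}{\|z\|}+\frac{R\|z\|^3|\psi'|}{8w^2},\qquad|Z_0|\le CR\|z\|^2|\psi'|,$$

and $Z_0\ne0$ only where $p=0$. If $u\ge w^2$, then $|Z_0|\le CZ_1$. If $u<w^2$, then $|Z_0|\le CRu^2=o(\min(1,Ru))$, because $Rw^4\to0$. For small $\eta$ it follows that

$$\partial_uZ\ge c\|\nabla Z\|-o(\min(1,Ru)).$$

Since $\sqrt Z\le1+Z_1$, this and (2.11) prove (2.9).

We have $V=0$ at $u=0$. Integrating (2.9) with the help of (2.8) gives the first of the following bounds, and the definitions with (2.7) give the second:

$$cR^{1/5}u^2\le V\le CRu^2. \tag{2.12}$$

Define

$$\Phi(x)=(\sigma,\sqrt V\,\theta),\qquad\text{so that }\|\Phi\|=\rho.$$

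Near $u=0$, each of $P$, $Z$ and $g$ is $u^2$ times a smooth function. So $V/u^2$ is smooth and positive, and $\Phi$ is smooth.

Let $dx$ be a tangent vector and $dy=\Phi'(x)\,dx$. Then $|dV|\le2\rho(|d\rho|+|d\sigma|)$, $|dV|\le2\sqrt V\|dy\|$ and $\sqrt V\|d\theta\|\le\|dy\|$. By (2.9),

$$|du|\le\frac{C|dV|}{\min(\rho,Ru)}+C\big(|d\sigma|+u\|d\theta\|\big).$$

Using (2.12), we obtain

$$\|dx\|\le C\big(|d\rho|+|d\sigma|+R^{-1/10}\|dy\|\big). \tag{2.13}$$

In particular $\|\Phi'(x)^{-1}\|\le C$, also at $u=0$ by continuity. Moreover $\Phi=L$ where $\|Lx\|\ge R/2$. Thus $\Phi$ is a proper local diffeomorphism of $\mathbb R^{500}$, and hence a diffeomorphism. With $x^*=(0,z^*)$, we have $\Phi(x)=L(x-x^*)$ on $E$.

**Step 5. Hiding the values.** The values of $\Phi$ would reveal the path. We announce other values of the same norm, and afterwards adjust $\Phi$ to fit them. The factor $R^{-1/10}$ in (2.13) pays for the adjustment.

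Write $y=\|y\|(\cos\alpha,\sin\alpha\,\theta)$ and $t=\log(R/\|y\|)$, so that

$$\|dy\|^2=\|y\|^2\big(dt^2+d\alpha^2+\sin^2\alpha\,\|d\theta\|^2\big). \tag{2.14}$$

Put $\delta=R^{-1/100}$. Since $N\le R\log R$, we have $N^2\delta^{249}\to0$.

A query with $\rho(x_i)\ge R$ is answered by $L$, and a repeated query receives its earlier answer. For the other queries let $y_i^*=\Phi(x_i)$ have coordinates $(t_i,\alpha_i^*,\theta_i^*)$, and put $a_i=1-e^{-t_i}$. By Step 3, $t_i$ is known when $x_i$ must be answered. We announce a value $y_i$ with coordinates $(t_i,\alpha_i,\theta_i)$, as follows.

- If $\rho(x_i)\ge R/2$, then $y_i^*=Lx_i$ is known. If it lies on the first coordinate axis, announce it. Otherwise take $\alpha_i=\alpha_i^*$ and $\|\theta_i-\theta_i^*\|\le a_i$.
- If $\rho(x_i)<R/2$, call the query *inner*. Let $\alpha_i$ be the point of $[\delta,\pi-\delta]$ nearest to $\arccos(\tau_i/\rho(x_i))$. By (2.7) and (2.8), $|\sigma-\tau|\le R^{-1/5}\rho$, so $|\alpha_i-\alpha_i^*|\le2\delta$.

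By comparing volumes, we can also require $\|\theta_i-\theta_l\|\ge\delta a_i$ for all earlier $l$. Then for all $i\ne l$ with announced values off the axis,

$$|t_i-t_l|+\|\theta_i-\theta_l\|\ge\delta\max(a_i,a_l),\qquad\|\theta_i-\theta_i^*\|\le4a_i. \tag{2.15}$$

After the last query we construct a norm-preserving diffeomorphism $\Sigma$, equal to the identity outside a compact subset of $\{1/R<\|y\|<R\}$, such that

$$\Sigma(y_i)=y_i^*,\qquad\|\Sigma'\|\le C\delta^{-10},\qquad\|\nabla\Sigma_1\|\le C. \tag{2.16}$$

Here $\Sigma_1$ is the first component. It suffices to bring each $\Sigma(y_i)$ arbitrarily close to $y_i^*$, with uniform constants. Indeed, the $y_i^*$ are distinct, so the remaining errors can be removed by a norm-preserving diffeomorphism arbitrarily $C^1$-close to the identity. We may therefore assume that no inner $y_i^*$ lies on the axis. All maps below fix a neighbourhood of the axis, so values announced on it need no attention.

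*The angle $\alpha$.* For each inner $i$ choose a diffeomorphism $A_i$ of $[0,\pi]$, equal to the identity near the endpoints, with

$$A_i(\alpha_i)=\alpha_i^*,\qquad0<A_i'\le C,\qquad|A_i(\alpha)-\alpha|\le C\delta.$$

It is obtained by smoothing the piecewise linear interpolant. By (2.15), the balls of radius $c\delta a_i$ about the points $(t_i,\theta_i)$ are disjoint. Let $b_i$ be standard bump functions on these balls, and apply

$$\alpha\mapsto\tilde\alpha=\alpha+\sum_{i\ \rm inner}b_i(t,\theta)\,(A_i(\alpha)-\alpha).$$

This is a diffeomorphism in $\alpha$. It satisfies $\sin\tilde\alpha\le C\sin\alpha$ and

$$|d\tilde\alpha|\le C|d\alpha|+C\min(1,\delta^{-1}\sin\alpha)\,(|dt|+\|d\theta\|).$$

By (2.14), the resulting map of $y$ is $C\delta^{-1}$-Lipschitz, and its first component $\|y\|\cos\tilde\alpha$ is $C$-Lipschitz.

*The direction $\theta$.* Project the sphere stereographically onto $\mathbb R^{498}$ from a point at distance at least $\delta$ from all $\theta_i$ and $\theta_i^*$, and keep the same letters for the images. They have norm at most $2/\delta$, and their mutual distances are multiplied by factors between $1/2$ and $2\delta^{-2}$.

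Split $\theta=(\theta',\theta'')\in\mathbb R^{249}\times\mathbb R^{249}$ along a random orthogonal decomposition. A fixed unit vector has $\|\theta'\|\le\delta$ with probability at most $C\delta^{249}$. So for some decomposition, the balls of radius $c\delta^2a_i$ about the points $(t_i,\theta_i')$ are disjoint.

Take $\delta$-separated points $\xi_i$ in the unit ball of $\mathbb R^{249}$, numbered so as to maximize $\sum_i\langle\xi_i,(\theta_i^*)''\rangle$. The pairs $((\theta_i^*)'',\xi_i)$ are then cyclically monotone. Such a set lies in the graph of the subdifferential of a convex function [9, Theorem 24.8]. Taking the maximum of the corresponding supporting affine functions, we get a convex $1$-Lipschitz function $G$ with $\xi_i\in\partial G((\theta_i^*)'')$.

Put $\pi_i=(\theta_i^*)''+a_i\xi_i$. Monotonicity gives $\|\pi_i-\pi_l\|\ge\delta a_i-|a_i-a_l|$. So the balls of radius $c\delta a_i$ about the points $(t_i,\pi_i)$ are disjoint.

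Let $D=40/\delta$, and apply three maps in turn.

1. Add $\psi(\|\theta''\|/D)\sum_ib_i'(t,\theta')(\pi_i-\theta_i'')$ to $\theta''$, where the $b_i'$ are bump functions on the balls about $(t_i,\theta_i')$.
2. Add $\psi(\|\theta'\|/D)\sum_ib_i''(t,\theta'')((\theta_i^*)'-\theta_i')$ to $\theta'$, where the $b_i''$ are bump functions on the balls about $(t_i,\pi_i)$.
3. Apply the inverse of $\theta''\mapsto\theta''+a(t)\,\psi(\|\theta\|/D)\,\nabla\tilde G(\theta'')$. Here $\tilde G$ is a mollification of $G$. The function $a$ is $1-e^{-t}$ cut off to compact support in $(0,2\log R)$, so that $a(t_i)=a_i$ and $|a'|\le C$.

In the first two maps, the $i$-th displacement is at most $\min(5/\delta,\,C\delta^{-2}a_i)$. So these maps are diffeomorphisms in the variable being changed, with Lipschitz constants $C\delta^{-4}$ and $C\delta^{-3}$. Together they take $\theta_i$ to $((\theta_i^*)',\pi_i)$.

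In the third map, the derivative in $\theta''$ has symmetric part at least $1/2$, and the other partial derivatives are bounded by $C$. So the inverse exists and is $C$-Lipschitz. It takes $\pi_i$ to the minimizer of $a_i\tilde G+\frac12\|\cdot-\pi_i\|^2$, which tends to $(\theta_i^*)''$ as $\tilde G\to G$.

The composition is the identity for $\|\theta\|\ge C/\delta$. On the sphere it is therefore smooth, with Lipschitz constant $C\delta^{-9}$.

To make it the identity near the axis, multiply the three displacements by a cut-off $\chi_2(\alpha)\in[0,1]$. Take $\chi_2$ to vanish near $0$ and $\pi$, to equal $1$ at all $\alpha_i^*$ concerned, and to satisfy $|\chi_2'|\le C/\sin\alpha$. The Lipschitz bounds hold jointly in $(t,\theta,\chi_2)$. So by (2.14) the resulting map of $y$ is $C\delta^{-9}$-Lipschitz, and it preserves the norm and the first component. Applying it after the change of $\alpha$ gives (2.16).

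Put $F=\Sigma^{-1}\circ\Phi$. Then $\|F\|=\rho$ and $F(x_i)=y_i$. Since $\delta^{-10}=R^{1/10}$, (2.13) and (2.16) give $\|F'(x)^{-1}\|\le C$.

**Step 6. Hiding the derivatives.** Together with $y_i$ we announce all derivatives at $x_i$ of

$$F_W(x)=\rho(x)\,\frac{y_i+W(x)}{\|y_i+W(x)\|},\qquad W(x)=U_i(x-x_i).$$

Here the linear map $U_i$ vanishes on $\nabla\rho(x_i)$ and maps its orthogonal complement isometrically onto $y_i^\perp$. It is oriented so that $\det F_W'(x_i)>0$. By Step 3 this answer is available in time. By Step 4, $\|\nabla\rho\|\ge c$, so $\|F_W'(x_i)^{-1}\|\le C$.

We must make $F$ agree with this answer. Near $x_i$ write $F=F_{\hat W}$, where $\hat W$ takes values in $y_i^\perp$ and $\hat W(x_i)=0$. Use positively oriented orthonormal bases that begin with the directions of $y_i$ and $\nabla\rho(x_i)$. In these bases both inverse Jacobians at $x_i$ have the form

$$\begin{pmatrix}\|\nabla\rho(x_i)\|^{-1}&0\\ b&B\end{pmatrix},\qquad\|b\|\le C,\quad\|B\|\le C,\quad\det B>0.$$

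This set of matrices is path connected. So there is a smooth path $U(s)$ of linear maps into $y_i^\perp$, equal to $\hat W'(x_i)$ for $s\le1$ and to $U_i$ for $s\ge2$, along which

$$\frac{y_i}{\|y_i\|}\nabla\rho(x_i)^T+U(s) \tag{2.17}$$

has an inverse of norm at most $C$. With $s=-\epsilon\log\|x-x_i\|$, replace $\hat W$ by

$$U(s)(x-x_i)+\psi(s)\big[\hat W(x)-\hat W'(x_i)(x-x_i)\big].$$

This changes $F$ only where $\|x-x_i\|\le e^{-1/\epsilon}$. There the new Jacobian differs from (2.17) by a quantity that tends to zero uniformly with $\epsilon$. Near $x_i$ the new map is the announced one.

Do this at every query, with $\epsilon$ small. The resulting $F$ has $\|F\|=\rho$ and $\|F'(x)^{-1}\|\le C$, and it satisfies (b). It is again a proper local diffeomorphism, hence a diffeomorphism. With (2.6) and Step 3, the claim is proved.

**Step 7. Conclusion.** After a translation, let $x^0=(-4d_1,0)$. Use the claim to answer $x^0,\dots,x^{N-1}$. By (c), for $k<N$,

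$$\|F(x^k)\|\ge\tfrac18\,4^{-k/M}\|F(x^0)\|\ge\tfrac18e^{-Ck/R}\|F(x^0)\|. \tag{2.18}$$

None of these iterates lies in $E$. Keep $F$ outside $E$, and inside $E$ replace it by $R^{-2}\tilde F(R^2(x-x^*))$, where $\tilde F$ is produced by the claim from the next $N$ iterates. By (b), the result is a smooth diffeomorphism. The bounds (a) are invariant under this scaling. Repeat, always in the newest ellipsoid, until $x^K$ has been answered.

If $jN\le k<(j+1)N$ and $j\ge1$, then

$$\|F(x^k)\|\ge R^{-2j-1}\ge R^{-3j}\ge e^{-Ck/R},$$

because $N\ge cR\log R$. Since $\|F(x^0)\|\le1$, the outer inequality in (2.18) holds for all $k\le K$.

For $500\le n\le R$, use the map $(x,x')\mapsto(F(x),\sqrt R\,x')$ and the starting point $(x^0,0)$. A method for this map induces a method for $F$, so the lower bound persists. By (a), this map satisfies (1.4) with a constant $c\min(1,\sqrt{R/n})\ge c_1$. The Hessian of half its squared norm is at most $C_1R$ in norm. Here $c_1$ and $C_1$ are absolute constants.

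Multiply the map by $\gamma/c_1$ and take $R=c_1^2r/(C_1\gamma^2)$. If $C_0$ is large, then $R\ge n$ and $R$ is large enough for the claim. Now (1.4) holds and $\|\nabla^2\frac12\|F\|^2\|\le r$, which gives (1.3). The map is smooth and is affine outside a bounded set, so $F'$ is bounded. This proves (i) and (ii).

The Hessian bound also gives $\|F(x)\|\le\sqrt r\,\|x-x^*\|$, and (iii) follows. $\square$

**Corollary 2.2.** *Let $n,r,\gamma$ be as in Theorem 2.1 and let $0<\varepsilon\le1/16$. Let $k_\varepsilon$ be the least $k$ for which some method guarantees $\|F(x^k)\|\le\varepsilon\|F(x^0)\|$ for all smooth $F$ satisfying* (i). *Then*

$$\frac1{4C_0}\,\frac r{\gamma^2}\log\frac1\varepsilon\ \le\ k_\varepsilon\ \le\ \Big\lceil\frac{2r}{\gamma^2}\log\frac1\varepsilon\Big\rceil,$$

*and the algorithm (1.2) achieves the upper bound.*

*Proof.* Use (1.5), conclusion (ii), and the inequality $\log\frac1{8\varepsilon}\ge\frac14\log\frac1\varepsilon$. $\square$

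**Remark 2.3.** The mapping in Theorem 2.1 depends on the method and on $K$. Its constant $\nu$ and the Lipschitz constant of $F'$ are finite, but we do not bound them in terms of $r$ and $\gamma$; neither enters (1.5). So there is no conflict with the eventual quadratic convergence of the damped Newton method when the Lipschitz constant of $F'$ is fixed [8]. We have not tried to reduce the number $500$, and we make no claim about randomized methods.
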